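# How Large Must ε Be? Stationary Approximate Equilibria in Multi-player Stochastic Graph Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite turn-based stochastic games with terminal rewards in [0,1], in which infinite plays yield 0 and players use stationary strategies. In recent algorithmic work on ε-Nash equilibria of these games, ε is a very small tolerance. We ask how large ε must be before such equilibria are guaranteed to exist, or become easy to find.

We first prove that every such game has a stationary 1/2-Nash equilibrium, whatever the number of players. The best constant is at least 1/12, already for two players; we do not determine it.

We then show that no such guarantee holds from all vertices at once. For every ε < 1, there is a two-player game with rewards in {0,1} in which every stationary profile lets some player gain more than ε from some vertex.

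Finally, we consider the approximate constrained existence problem of Asadi, Brice, Chatterjee, and Thejaswini (2025) for constant ε. With k ≥ 2 players and only lower bounds on the payoffs, it is NP-hard for ε < 1 − 1/k, and solvable in polynomial time otherwise. If upper bounds are also allowed, it is NP-hard for every ε < 1, with three players.

## 1 Introduction

Stochastic games on graphs describe systems in which several agents, each with their own objective, take turns with a random environment. The simplest controllers for such agents are *stationary* strategies, which may randomise but only look at the current vertex. This simplicity has a price. Stationary Nash equilibria (NEs) need not exist, and deciding whether one meets given payoff constraints is ∃ℝ-complete [HS20].

Asadi, Brice, Chatterjee, and Thejaswini [ABCT25] therefore turned to ε-NEs, in which no player can gain more than ε by deviating. Under the promise that a constrained stationary NE exists, they compute in FNP^NP a stationary ε-NE that meets the constraints up to ε. They also prove that the associated decision problem is NP-hard, using an exponentially small ε.

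**Our setting.** We keep their games and look at the other end of the scale. Rewards lie in [0,1], so every profile is a 1-NE. *Does any smaller constant come for free?* More precisely, is there an ε < 1 for which stationary ε-NEs exist in all games, with no promise? And for which constants ε does the constrained problem remain hard?

**Our results.** The answer depends on what is asked of the equilibrium.

- *From a given initial vertex*, ε = 1/2 always suffices, for any number of players (Theorem 3). The value ε = 1/12 does not, even for two players (Corollary 10).
- *From all vertices at once*, no ε < 1 suffices, even for two players and rewards in {0,1} (Theorem 8).
- *With payoff constraints* and k ≥ 2 players, the hardness threshold is exactly 1 − 1/k if the constraints are lower bounds. It is 1 if upper bounds are allowed and k ≥ 3 (Theorem 13).

### Technical overview

**Existence.** Discounted games have stationary equilibria. As the discount rate vanishes, however, the players may try to outwait each other, so that the limit profile never terminates. We let each player's discount rate depend on the profile: she is impatient if she can quickly obtain more than 1/2, and patient otherwise. In the limit, impatient players receive more than 1/2. If there is one, then the play terminates with probability more than 1/2, which in turn limits what the patient players can gain.

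**Subgame perfection.** We give a small gadget in which every stationary profile leaves some player a fixed gain, and we amplify that gain to almost 1. To do so, we stack copies of the gadget on top of each other in all possible ways. If all the resulting games had ε-equilibria from every vertex, the pairs (payoffs, best-response values) would form a convex set. We find a boundary point of that set near which the gadget gains at first order, while moving along the boundary costs only at second order. The gadget then produces a point outside the set.

**Thresholds.** A fair lottery among the k players' favourite outcomes can be implemented by a stationary profile, which is a (1 − 1/k)-NE. Our reduction shows that beating this lottery is NP-hard under payoff demands. If the formula is unsatisfiable, then meeting one player's demand lets each of the others obtain almost 1 by deviating, and their rewards are almost mutually exclusive.

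**Related work.** With memory, our games have pure subgame-perfect ε-equilibria for all ε > 0 [FKSV10]. Stationary ε-equilibria exist for all ε > 0 in two-player recursive games with one non-absorbing state, but not with more states or more players [FTV96]. Turn-based counterexamples with non-negative rewards are also known [KFSV09, HS20]. These examples rule out exact equilibria or small values of ε, whereas Theorem 8 rules out every ε < 1.

Stationary equilibria do exist for qualitative reachability objectives on graphs without stochastic vertices [AMS26], and under a weakened notion of deviation [BMS16]. We know of no earlier bound below 1, independent of the number of players, for ordinary stationary ε-NEs in our games.

On the algorithmic side, Asadi and Chatterjee [AC26] recently removed the NP oracle from the approximation of zero-sum concurrent games. Brice, Henzinger, and Thejaswini [BHT26] approximate constrained equilibria with memory in stopping games. For the stationary promise problem, the best hardness result that we know is that of [ABCT25].

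Several of our ingredients have precedents. Our fixed-point lemma follows Fink [Fin64], and auxiliary discounting has been used to construct non-stationary equilibria [Sim11]. The bound 1 − 1/k is familiar from games in normal form [HRS08]. Our reductions use the clause-and-literal layout of [UW11, ABCT25].

## 2 Preliminaries

**Definition 1 (Game).** A *game* consists of a finite directed graph (V, E), an initial vertex v₀, and k players. Vertices without successors are *terminal*, and each terminal t carries a reward vector μ(t) ∈ [0,1]^k. Every other vertex is either controlled by one player or *stochastic*, in which case it carries a probability distribution on its successors. A play that ends in t gives player i the payoff μ_i(t). An infinite play gives every player 0.

**Strategies.** A *strategy* of player i assigns to each of her vertices a distribution on its successors. All strategies are thus stationary unless stated otherwise. The set Σ of strategy profiles is compact and convex. We write u_i(σ, v) for player i's expected payoff when the profile σ is played from v, and

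$$b_i(\sigma,v)=\max_{\sigma_i'}\,u_i\big((\sigma_{-i},\sigma_i'),v\big)$$

for her *best-response value*. We omit v when v = v₀.

Fixing σ₋ᵢ yields a Markov decision process (MDP). In it, some pure stationary strategy is optimal from all vertices simultaneously, even among strategies with memory [FV97].

**Definition 2 (Equilibria).** A profile σ is an *ε-NE* if b_i(σ) − u_i(σ) ≤ ε for every player i, and an *NE* if this holds with ε = 0. It is a *subgame-perfect ε-equilibrium*, or *ε-SPE*, if b_i(σ, v) − u_i(σ, v) ≤ ε for every player i and every vertex v.

**Problem.** We study the following problem from [ABCT25], with k and ε fixed. All numbers in the input are rational.

**Problem 1 (Approximate constrained existence).** Given a k-player game and vectors x, y ∈ ℚ^k, distinguish between two cases:

1. some NE σ satisfies x_i ≤ u_i(σ) ≤ y_i for all i;
2. no ε-NE σ satisfies x_i − ε ≤ u_i(σ) ≤ y_i + ε for all i.

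If neither case holds, any answer is accepted. An instance has *demands only* if y = (1, …, 1).

## 3 Existence of 1/2-Nash equilibria

This section is devoted to the following theorem.

**Theorem 3.** *Every game, with any number of players, has a stationary 1/2-NE.*

**Discounting.** Let N be the number of steps of a play, with N = ∞ if it does not terminate. For a rate λ ∈ (0,1), let u_i^λ(σ, v) be the expectation of (1 − λ)^N times player i's payoff. Let b_i^λ(σ, v) be the corresponding best-response value.

The vector b_i^λ(σ, ·) is the unique solution of the discounted Bellman equations. Moreover, any strategy of player i that only moves to successors maximising b_i^λ(σ, ·) is optimal [FV97]. Both u_i^λ and b_i^λ are fixed points of contractions that depend continuously on (σ, λ), so both are continuous in (σ, λ). As λ decreases to 0, monotone convergence shows that they increase to u_i and b_i.

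In particular, each b_i is lower semicontinuous on Σ, and the following minimum exists:

$$\tau=\min_{\sigma\in\Sigma}\ \max_i\ b_i(\sigma).$$

**Lemma 4.** *For every β < τ, there is λ₀ ∈ (0,1) such that max_i b_i^{λ₀}(σ) > β for all σ ∈ Σ.*

*Proof.* The sets {σ : max_i b_i^λ(σ) > β} are open, grow as λ decreases, and cover Σ. By compactness, one of them equals Σ. ∎

Next, we allow the rates to depend on the profile.

**Lemma 5.** *Let Λ₁, …, Λ_k : Σ → (0,1) be continuous. There is a profile σ such that, for each player i, we have u_i^λ(σ) = b_i^λ(σ) at the rate λ = Λ_i(σ).*

*Proof.* Let F(σ) be the set of profiles in which each player i, at each of her vertices, only moves to successors that maximise b_i^{Λ_i(σ)}(σ, ·). This set is non-empty and convex.

The graph of F is closed. Indeed, an edge used by a limit of profiles is used by all but finitely many of them, and the values being compared are continuous in σ. Kakutani's theorem gives a profile σ ∈ F(σ), in which each player's strategy is optimal at her own rate. ∎

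**Proposition 6.** *If 0 < α < τ, then the game has a (1 − α)-NE.*

*Proof.* We first construct the profile, and then bound the gains of two kinds of players.

*Construction.* Fix β ∈ (α, τ), and take λ₀ from Lemma 4. Let χ : [0,1] → [0,1] be continuous, equal to 0 on [0, α], and equal to 1 on [β, 1]. For η ∈ (0, λ₀), apply Lemma 5 to

$$\Lambda_i^\eta(\sigma)=\eta+(\lambda_0-\eta)\,\chi\big(b_i^{\lambda_0}(\sigma)\big).$$

We obtain a profile σ^η and rates λ_i^η = Λ_i^η(σ^η) ∈ [η, λ₀]. Along some sequence η → 0, the profiles σ^η converge to a profile σ\*. The rates then converge to

$$\lambda_i=\lambda_0\,\chi\big(b_i^{\lambda_0}(\sigma^*)\big).$$

Call player i *impatient* if λ_i > 0, and *patient* otherwise.

*Impatient players.* If λ_i > 0, then b_i^{λ₀}(σ\*) > α. By continuity, the equality of Lemma 5 passes to the limit. Since λ_i ≤ λ₀, we obtain

$$u_i(\sigma^*)\ \ge\ u_i^{\lambda_i}(\sigma^*)\ =\ b_i^{\lambda_i}(\sigma^*)\ \ge\ b_i^{\lambda_0}(\sigma^*)\ >\ \alpha .$$

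Hence player i gains less than 1 − α by deviating.

By the choice of λ₀, at least one player is impatient. Her payoff is at most the probability of termination, so

$$\mathbb P_{\sigma^*}(N=\infty)<1-\alpha. \tag{1}$$

*Patient players.* Suppose that λ_i = 0. Fix λ ∈ (0,1) and an integer h. Far enough along the sequence, we have λ_i^η ≤ λ, and therefore

$$b_i^{\lambda}(\sigma^\eta)\ \le\ b_i^{\lambda_i^\eta}(\sigma^\eta)\ =\ u_i^{\lambda_i^\eta}(\sigma^\eta)\ \le\ \mathbb E_{\sigma^\eta}[\mu_i\,\mathbf 1_{N\le h}]+\mathbb P_{\sigma^\eta}(N>h).$$

The first and last expressions are continuous in the profile, so the inequality between them also holds at σ\*. Letting λ → 0 and h → ∞ gives

$$b_i(\sigma^*)\le u_i(\sigma^*)+\mathbb P_{\sigma^*}(N=\infty).$$

By (1), player i gains less than 1 − α by deviating. ∎

*Proof of Theorem 3.* If τ ≤ 1/2, take a profile that attains τ. No player can obtain more than 1/2 against it, and payoffs are non-negative, so it is a 1/2-NE. If τ > 1/2, apply Proposition 6 with α = 1/2. ∎

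**Remark 7.** Theorem 3 also holds for finite concurrent games with the same payoffs. In Lemma 5, let each player mix, in each state, over the actions that maximise her expected continuation value against σ₋ᵢ. The rest of the proof is unchanged.

## 4 About subgame perfection

The profile given by Theorem 3 depends on the initial vertex. We now show that this dependence cannot be removed, whatever constant below 1 replaces 1/2.

**Theorem 8.** *For every ε ∈ (0,1), there is a two-player game with rewards in {0,1} that has no stationary ε-SPE.*

### 4.1 A gadget

The gadget has an entry e, six inner vertices, and a set C = {X₁, Y₁, X₂, Y₂} of four exits. In the following table, i ranges over {1,2}, and j = 3 − i.

| Vertex | Controlled by | Successors |
|---|---|---|
| e | chance | f₁ and f₂, each with probability 1/2 |
| a_i | player i | a_j (*wait*) or s_j (*offer*) |
| s_i | chance | Y_i with probability θ = 10⁻⁴, and f_i otherwise |
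| f_i | player i | X_i (*accept*) or a_i (*decline*) |

We associate a *score* R^c ∈ ℝ² with each exit c:

$$R^{X_1}=(5,11),\qquad R^{Y_1}=(9,0),\qquad R^{X_2}=(11,5),\qquad R^{Y_2}=(0,9).$$

Staying in the gadget forever scores 0. Given a profile, let p_i be the probability that player i offers at a_i. The profile is *open* if p₁ + p₂ > 0. Under an open profile, an exit is reachable from every vertex of the gadget, so the play leaves it almost surely.

Intuitively, if both players make offers, then each can secure 9 by outwaiting the other, but together they score at most 16. If only player 1 makes offers, then player 2 holds out for Y₂. That exit is worthless to player 1, who should therefore accept at f₁. But then player 2 wants to make offers too.

**Lemma 9.** *For every profile in the gadget, some player has a deviation that raises her expected score from e by at least 0.97. If the profile is open, the deviation can be chosen so that it remains open.*

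The proof is a case analysis, given in Appendix A. Turning each exit c into a terminal with reward R^c/11, and noting that 0.97/11 > 1/12, we obtain a lower bound for Theorem 3.

**Corollary 10.** *There is a two-player game with no stationary 1/12-NE.*

### 4.2 Amplification

**The games Gₙ.** The game G₀ consists of four terminals, one for each reward vector in {0,1}². Let W₀ be the set of those terminals. We obtain Gₙ₊₁ from Gₙ by adding:

- for each pair of distinct vertices of Wₙ, a stochastic vertex that moves to each of them with probability 1/2;
- for each tuple (v^c)_{c∈C} of vertices of Wₙ, a fresh copy of the gadget, whose exit c is the vertex v^c.

The set Wₙ₊₁ consists of Wₙ, the new vertices of the first kind, and the entries of the new gadgets. No edge leads from an old vertex to a new one. Initial vertices play no role here. If desired, all vertices can be made reachable from one extra stochastic vertex.

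Fix ε ∈ (0,1), and assume that every Gₙ has an ε-SPE σⁿ. For v ∈ W = ⋃ₙ Wₙ and n large enough, let

$$x^n(v)=\big(u_1(\sigma^n,v),\,u_2(\sigma^n,v),\,b_1(\sigma^n,v),\,b_2(\sigma^n,v)\big)\in[0,1]^4 .$$

The set W is countable. Along a subsequence, xⁿ(v) therefore converges to a point x(v) for every v ∈ W. Let K be the closure of {x(v) : v ∈ W}. We write its elements as (u, b), with u, b ∈ [0,1]².

**Lemma 11.** *The set K has the following properties.*

- **(K1)** *It is compact and convex, and it contains (r, r) for every r ∈ [0,1]².*
- **(K2)** *Every (u, b) ∈ K satisfies u_i ≤ b_i ≤ u_i + ε for i = 1, 2.*
- **(K3)** *Let (u^c, b^c) ∈ K satisfy b₁^c > ε, for each c ∈ C. Then there are a point (u, b) ∈ K, a player i, and distributions π, π′ on C such that*

$$u=\sum_c\pi_c u^c,\qquad b\ge\sum_c\pi_c b^c,\qquad b_i\ge\sum_c\pi'_c b_i^c,\qquad \sum_c(\pi'_c-\pi_c)R_i^c\ge0.97 .$$

*Here, inequalities between vectors are coordinatewise.*

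*Proof.* At a stochastic vertex, both u_i and b_i are the averages of their values at the successors. The closed set K is thus stable under midpoints, hence convex. It contains (r, r) for r ∈ {0,1}², because of the terminals. This proves (K1). Property (K2) follows from the definition of an ε-SPE.

For (K3), suppose first that (u^c, b^c) = x(v^c), with v^c ∈ W. Consider a copy of the gadget with those exits. For large n in our subsequence, we have b₁(σⁿ, v^c) > ε for all c.

We claim that σⁿ is open in this copy. Otherwise, the play from a₁ stays in the gadget, and u₁(σⁿ, a₁) = 0. By always offering, player 1 makes the play leave almost surely, and she can then play optimally. Hence b₁(σⁿ, a₁) > ε, a contradiction.

Let π be the distribution of the exit under σⁿ from e. Let i and π′ be the player and the exit distribution of the deviation given by Lemma 9. A player can combine any strategy inside the gadget with an optimal strategy after it, because the play never comes back. Hence the four relations of (K3) hold for the points xⁿ(v^c) and xⁿ(e).

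Passing to a further subsequence, we may assume that i is constant and that π and π′ converge. The relations then hold for x(v^c) and x(e). The same limit argument extends (K3) from the points x(v) to their closure K. ∎

**Lemma 12.** *For ε ∈ (0,1), no set K ⊆ [0,1]⁴ satisfies (K1), (K2), and (K3).*

*Proof.* Suppose that K does, and let d = (2,2). For z ∈ ℝ², let P(z) = (U(z), B(z)) be the point of K nearest to (z, d) in Euclidean distance. Let ν(z) = (z, d) − P(z). Since K is compact and convex, the maps P and ν are Lipschitz, and

$$\langle \nu(z),\,x-P(z)\rangle\le0\qquad\text{for all }x\in K. \tag{2}$$

*Step 1: the image of B contains a square.* Let δ = (1 − ε)/3 and M = 3/δ. Suppose that z₁ = −M, and compare P(z) with the point (r, r) ∈ K, where r = (0, U₂(z)). Every point of [0,1]² is at squared distance between 2 and 8 from d. The minimality of P(z) therefore gives

$$(U_1(z)+M)^2+2\le M^2+8 .$$

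Hence U₁(z) ≤ 3/M = δ, and B₁(z) ≤ ε + δ by (K2).

If z₁ = 1 + M, the same comparison with r = (1, U₂(z)) gives U₁(z) ≥ 1 − δ, and so B₁(z) ≥ 1 − δ. The symmetric statements hold for the second coordinate.

The Poincaré–Miranda theorem states that a continuous map from a square to ℝ² has a zero if, for each i, its i-th coordinate is non-positive on the lower i-th side and non-negative on the upper one [Kul97]. Apply it to translates of B on [−M, 1 + M]². It shows that the image of B contains the non-empty open square

$$Q=(\varepsilon+\delta,\ 1-\delta)^2 .$$

*Step 2: a regular point.* A Lipschitz map from ℝ² to ℝ² is differentiable outside a null set, and it sends null sets to null sets. By the area formula, the set of points where its derivative is singular also has a null image [EG92].

Since Q has positive area, there is a point z\* with B(z\*) ∈ Q at which B has an invertible derivative J. Write x\* = P(z\*) and ν\* = ν(z\*).

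*Step 3: leaving K.* For small t > 0 and c ∈ C, let z^c = z\* + tJ⁻¹R^c. Then

$$B(z^c)=B(z^*)+tR^c+o(t).$$

In particular, B₁(z^c) > ε when t is small. Apply (K3) to the four points P(z^c), obtaining x ∈ K, a player i, and distributions π, π′. Let x̄ = Σ_c π_c P(z^c).

The first two coordinates of x − x̄ vanish. The last two are non-negative, and the one belonging to player i is at least

$$\sum_c(\pi'_c-\pi_c)\,B_i(z^c)\ \ge\ 0.97\,t-o(t).$$

The error term is uniform in π and π′. The last two coordinates of ν\* form the vector d − B(z\*), so both are at least 1. Therefore

$$\langle\nu^*,\,x-\bar x\rangle\ \ge\ 0.97\,t-o(t). \tag{3}$$

On the other hand, for each c,

$$\langle\nu^*,P(z^c)-x^*\rangle=\langle\nu(z^c),P(z^c)-x^*\rangle+\langle\nu^*-\nu(z^c),P(z^c)-x^*\rangle .$$

The first term on the right is non-negative, by (2) at z^c. The second is O(t²), since P and ν are Lipschitz. Averaging with respect to π gives ⟨ν\*, x̄ − x\*⟩ ≥ −O(t²).

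Adding (3), we find that ⟨ν\*, x − x\*⟩ > 0 for small t. This contradicts (2) at z\*. ∎

*Proof of Theorem 8.* By Lemmas 11 and 12, some game Gₙ has no ε-SPE. ∎

The strongly connected components of Gₙ have at most six vertices. The argument gives no bound on n in terms of ε.

## 5 Thresholds for the constrained problem

We now return to Problem 1.

**Theorem 13.** *Fix k ≥ 2 and a rational ε ∈ (0,1).*

1. *If ε ≥ 1 − 1/k, then Problem 1 with demands only is solvable in polynomial time. In case 1 of the problem, an ε-NE that meets the demands up to ε can also be computed in polynomial time.*
2. *If ε < 1 − 1/k, then Problem 1 with demands only is NP-hard.*
3. *If k ≥ 3, then Problem 1 with general constraints is NP-hard.*

### 5.1 The fair lottery

We use the following result of Etessami, Kwiatkowska, Vardi, and Yannakakis [EKVY08]. Consider an MDP and a rational number r_t for each terminal t. If some strategy, possibly with memory, reaches each t with probability at least r_t, then a stationary strategy does so too, and one can be computed in polynomial time.

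*Proof of Theorem 13(1).* Consider the MDP in which a single controller makes the choices of all players. For each i, compute the maximal expected payoff M_i of player i in this MDP, and a pure stationary profile σ^i that attains it. If x_i > M_i for some i, then case 1 is impossible, and we answer *no*.

Otherwise, let r_t be the average, over i, of the probability that σ^i reaches t. A controller with memory achieves these probabilities by drawing i uniformly at the start. We can thus compute a stationary profile σ that reaches each t with probability at least r_t. Rewards are non-negative, so u_i(σ) ≥ M_i/k ≥ M_i − ε for all i.

Since b_i(σ) ≤ M_i and x_i ≤ M_i, the profile σ is an ε-NE that meets the demands up to ε. Case 2 is impossible, so we answer *yes* and output σ. ∎

### 5.2 Hardness with demands only

Let ε < 1 − 1/k, and let φ be a 3-CNF formula with m clauses. Define

$$\gamma=\tfrac12\big(1-\tfrac1k-\varepsilon\big),\qquad M=m(k-1),\qquad \rho=\frac{\gamma^2}{12kM}.$$

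**Construction of the game G^φ.** The players are *Solver*, numbered 0, and the *testers* 1, …, k − 1. Below, i ranges over the testers, D over the clauses, and L over the literals.

- The initial vertex h is stochastic. It moves to the terminal t₀ with probability ρ, and otherwise to one of the M vertices (D, i), chosen uniformly.
- From (D, i), Solver moves to a vertex (L, i) with L ∈ D.
- From (L, i), Solver moves to (L, i)′ or to the terminal t_∅.
- From (L, i)′, tester i moves to h or to (L, i)″.
- The vertex (L, i)″ is stochastic. It moves to the terminal t_i with probability γ, and to (¬L, i) otherwise.
- In t₀, Solver receives 1 and every tester receives γ. In t_i, tester i receives 1. All other rewards are 0.

The demands are x = (1, 0, …, 0). The next two propositions, proved in Appendix B, establish Theorem 13(2).

**Proposition 14.** *If φ is satisfiable, then G^φ has an NE in which Solver's expected payoff is 1.*

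**Proposition 15.** *If φ is unsatisfiable, then G^φ has no ε-NE in which Solver's expected payoff is at least 1 − ε.*

### 5.3 Hardness with upper bounds

It suffices to treat k = 3, since further players can be added with no vertices and zero rewards. We reduce from monotone 3SAT, which is NP-complete [GJ79]. There, every clause of the formula φ is either *positive* (no variable is negated) or *negative* (every variable is negated). Fix an integer ℓ with 2^{−ℓ} < 1 − ε.

**Construction of the game H^φ.**

- The initial vertex is g₁. From g₁, player 1 moves to g₂ or to any positive clause. From g₂, player 2 moves to g₁ or to any negative clause.
- From a clause, player 3 moves to a vertex (w, 1), where w is a variable of that clause.
- From (w, s), with 1 ≤ s ≤ ℓ, player 3 moves to (w, s, 1) or to (w, s, 2).
- From (w, s, i), player i moves to the terminal t_⊤ or to (w, s + 1). The vertex (w, ℓ + 1) is the terminal t_⊥.
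- The rewards are (1,1,1) in t_⊤ and (0,0,1) in t_⊥.

The constraints are x = y = (0,0,0). The following proposition, proved in Appendix B, establishes Theorem 13(3).

**Proposition 16.** *If φ is satisfiable, then H^φ has an NE with payoffs (0,0,0). Otherwise, it has no ε-NE in which player 3's expected payoff is at most ε.*

## 6 Conclusion and discussion

We asked how much slack stationary strategies need in turn-based stochastic games with non-negative terminal rewards. From a fixed initial vertex, 1/2 is enough for any number of players. From all vertices at once, no constant below 1 is enough, even for two players. With payoff demands, the promise problem of [ABCT25] is NP-hard right up to the bound 1 − 1/k given by a fair lottery.

Several questions remain. The least ε for which stationary ε-NEs always exist lies between 1/12 and 1/2, and we do not claim that either bound is tight. Theorem 3 relies on a fixed point, and we do not know whether a 1/2-NE can be computed in polynomial time for three or more players. It would also be interesting to know how large the games of Theorem 8 must be as ε tends to 1. Finally, Theorem 13 leaves one case open: two players, upper bounds on the payoffs, and 1/2 ≤ ε < 1.

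## A Appendix for Section 4

*Proof of Lemma 9.* Let q_i be the probability that player i accepts at f_i.

**Both players make offers.** Suppose that p₁, p₂ > 0. At every exit, the two scores sum to at most 16, so some player i has expected score at most 8. Let her deviate to p_i = q_i = 0. The profile remains open, and neither X_i nor Y_j can be reached. The play thus leaves through Y_i or X_j, where she scores at least 9. She gains at least 1.

**Some player makes no offer.** By symmetry, suppose that p₂ = 0. Then s₁ and f₁ cannot be reached from a₁, a₂, or f₂. From those three vertices, the only reachable exits are X₂ and Y₂, so player 2 scores at most 9.

Let ξ be the probability of reaching X₂ from a₁. The probability from a₂ is also ξ, and the probability from f₂ is at least ξ. We distinguish three cases. No deviation below changes p₁, so an open profile remains open.

*Case 1: q₁ < 1/20 and ξ < 1/4.* Player 1's expected score from a₁ is 11ξ. By deviating to q₁ = 1, she gains

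$$\tfrac12(1-q_1)(5-11\xi)\ \ge\ \tfrac12\cdot\tfrac{19}{20}\cdot\tfrac94\ >\ 1 .$$

*Case 2: q₁ < 1/20 and ξ ≥ 1/4.* Since ξ > 0, we have p₁ > 0. The probability of reaching X₂ from e is at least

$$\tfrac12\xi+\tfrac12(1-q_1)\xi\ \ge\ \tfrac{39}{160}.$$

Let player 2 deviate to q₂ = 0. The probability of X₁ remains q₁/2, and all the probability of X₂ moves to Y₂. Player 2 thus gains at least 4 · 39/160 = 0.975.

*Case 3: q₁ ≥ 1/20.* Let player 2 deviate to p₂ = 1 and q₂ = 0. The resulting profile is open.

Consider a play from a₁, a₂, or f₂, and cut it at its visits to f₁. Each piece passes at most once through each of s₁ and s₂, so it exits through Y₁ or Y₂ with probability at most 2θ. A new piece begins only when player 1 declines, so the expected number of pieces is at most 1/q₁ ≤ 20. The play therefore reaches X₁ with probability at least 1 − 40θ = 0.996.

Player 2's expected score from each of these three vertices thus rises from at most 9 to at least 10.956. From f₁, the play moves to X₁ or a₁ with unchanged probabilities, so her score there does not decrease. Her gain from e is at least 1.956/2 = 0.978. ∎

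## B Appendix for Section 5

*Proof of Proposition 14.* Fix a satisfying valuation. At (D, i), Solver picks a true literal. At (L, i), she moves to (L, i)′ if L is true, and to t_∅ otherwise. The testers always return to h. The play almost surely ends in t₀, so Solver receives 1 and every tester receives γ.

Solver cannot do better. A deviating tester i only moves at vertices (L, i)′ with L true. If she goes to (L, i)″, she receives 1 with probability γ. Otherwise, the play reaches the false literal ¬L and ends in t_∅. If she never makes such a move, the play almost surely ends in t₀. All her strategies thus give her γ. ∎

*Proof of Proposition 15.* Suppose that σ is an ε-NE with u₀(σ) ≥ 1 − ε > 1/k. A *round* starts at h and lasts until the play returns to h or terminates. Rounds are almost surely finite, because every cycle that avoids h contains a vertex (L, i)″.

Let q be the probability that a round terminates. Then u₀(σ) = ρ/q, so q < kρ, and

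$$6Mq\le\gamma^2/2 .$$

Fix a tester i. We show that b_i(σ) ≥ 1 − γ.

*A conflict.* For each clause D, select a literal to which Solver moves from (D, i) with probability at least 1/3. Since φ is unsatisfiable, two opposite literals L and ¬L are selected. Let Z = {(L, i), (¬L, i)}.

Each vertex of Z is reached from h in two steps with probability at least (1 − ρ)/(3M) ≥ 1/(6M). Consequently, Solver moves from each of them to t_∅ with probability at most 6Mq ≤ γ²/2.

*The deviation.* Let tester i move from (L, i)′ to (L, i)″, move from (¬L, i)′ to (¬L, i)″, and return to h from all her other vertices.

Each round reaches Z with probability at least 1/(6M). A round that terminates without reaching Z contains no vertex of tester i, so it has the same probability as under σ. Such rounds therefore have total probability at most q. Hence the play misses Z with probability at most 6Mq ≤ γ²/2.

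From Z, the play either goes to t_∅, goes to t_i, or returns to Z, and it returns with probability at most 1 − γ. The expected number of visits to Z is thus at most 1/γ. It follows that the play from Z ends in t_∅ with probability at most γ/2, and otherwise almost surely ends in t_i. Altogether,

$$b_i(\sigma)\ \ge\ 1-\gamma^2/2-\gamma/2\ \ge\ 1-\gamma .$$

*Counting.* Since σ is an ε-NE, we have u_i(σ) ≥ 1 − γ − ε. We also have u_i(σ) ≤ ℙ_σ(t_i) + γ, where ℙ_σ(t) denotes the probability of reaching t. Hence

$$\mathbb P_\sigma(t_i)\ \ge\ 1-\varepsilon-2\gamma\ =\ 1/k$$

for each of the k − 1 testers. Together with ℙ_σ(t₀) > 1/k, these probabilities sum to more than 1, a contradiction. ∎

*Proof of Proposition 16.*

**Satisfiable formulas.** Fix a satisfying valuation. Players 1 and 2 cycle between g₁ and g₂, and never move to t_⊤. From a clause, player 3 picks a variable whose value satisfies it. From (w, s), she moves to (w, s, 2) if w is true, and to (w, s, 1) otherwise. All payoffs are 0.

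Player 3 never gets to move, so she cannot gain. If player 1 enters a positive clause, she is sent to a true variable, never moves again, and receives 0. The argument for player 2 is symmetric. The profile is therefore an NE.

**Unsatisfiable formulas.** Suppose that σ is an ε-NE with u₃(σ) ≤ ε < 1. If the play leaves {g₁, g₂} with positive probability, then it does so almost surely. It then terminates, and player 3 receives 1. Hence the play cycles between g₁ and g₂ forever, and u₁(σ) = u₂(σ) = 0.

For a variable w, let p_{w,s} be the probability that player 3 moves from (w, s) to (w, s, 2). Define

$$\alpha_1(w)=\prod_{s=1}^{\ell}p_{w,s},\qquad \alpha_2(w)=\prod_{s=1}^{\ell}(1-p_{w,s}).$$

If player i moves to t_⊤ whenever she can, then the play from (w, 1) reaches t_⊥ with probability at most α_i(w), and reaches t_⊤ otherwise. Moreover, α₁(w)α₂(w) ≤ 4^{−ℓ}.

Declare w true if α₁(w) > 2^{−ℓ}, and false otherwise. True variables then satisfy α₂(w) ≤ 2^{−ℓ}, and false variables satisfy α₁(w) ≤ 2^{−ℓ}.

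This valuation violates some clause. If that clause is positive, all its variables are false. Player 1 can then enter it and obtain at least 1 − 2^{−ℓ} > ε. If it is negative, all its variables are true, and player 2 can do the same. In both cases, σ is not an ε-NE. ∎
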